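# High-Precision Gaussian Kernel SVM in Low Dimension Is as Hard as Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that training a Gaussian kernel SVM on low-dimensional data is as hard as linear programming, when the penalty $C$ may be large and the kernel parameter $\gamma$ small. For any fixed $\delta>0$, a linear program with $m$ nonzeros and $\mathrm{polylog}\,m$ bits of precision reduces to an SVM with $N=m\,\mathrm{polylog}\,m$ samples, dimension at most $\delta\log N/\log\log N$, and quasi-polynomial $C$ and $1/\gamma$. An approximate solution of the program can be read from any feasible dual vector whose objective is within $1$ of optimal. With polynomially many bits, training is P-hard in dimension three.

We also give a randomized partitioned solver with $N^{1+o(1)}$ arithmetic work and $N^{o(1)}$ depth, for dimension $o(\log N/\log\log N)$ and polylogarithmically many bits. At this precision, $\log N/\log\log N$ is therefore the threshold dimension for almost linear time training, unless sparse linear programs can be solved in almost linear time.

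## 1 Introduction

Kernel SVM training is a standard test case for parallel optimization. Many solvers split the dual variables into blocks of nearby samples and give the blocks to different workers [13, 14, 20]. You et al. [20] run greedy coordinate descent asynchronously on such blocks, and report that a k-means partition speeds up convergence with the Gaussian kernel. Their stated rate, however, is the same for every partition. It depends on an error bound constant $\kappa$, which they expect to dominate on large datasets. Their implementation benefits from the geometry of the data, but their theory does not use it.

This raises a basic question. A Gaussian kernel matrix on $N$ samples in $\mathbb R^d$ is determined by only $Nd$ numbers. Does this make the SVM easier than a general convex program? Ideally a solver would have nearly linear work, small parallel time, and a dependence on the number of input bits in place of a condition number. The hardness results we know for this problem need dimension of order at least $\log N$, and they stop at quadratic time [2, 12].

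We show that in the worst case the geometry stops helping in very low dimension.

- With $\mathrm{polylog}\,N$ bits per number and $d\le\delta\log N/\log\log N$, an $N^{p+o(1)}$ time solver gives an $m^{p+o(1)}$ time algorithm for sparse linear programs of polylogarithmic precision. This holds for every $p\ge1$, so it is a barrier even to quadratic time.
- With polynomially bounded $C$ and $1/\gamma$, the same holds for $p>1$ in dimension $N^\delta$, for programs of logarithmic precision.
- With polynomially many bits per number, training is P-hard for $d=3$.

In the other direction, for $d=o(\log N/\log\log N)$ and polylogarithmically many bits, a random geometric partition gives almost linear work and $N^{o(1)}$ depth, with no dependence on $\kappa$.

Section 2 reviews earlier work. Section 3 presents the reduction. Section 4 gives its consequences for parallel solvers and the matching algorithm. All proofs are in the Appendix.

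## 2 Related Work

**Complexity of Kernel SVM.** Assuming the Strong Exponential Time Hypothesis, Backurs, Indyk and Schmidt [2] showed that approximating the optimal value to relative error $\exp(-\omega(\log^2N))$ takes almost quadratic time when $d=\omega(\log N)$. Alman et al. [1] proved quadratic barriers for linear algebra on kernel graphs. These reductions start from problems solvable in quadratic time, so they cannot separate optimization from the cost of forming the kernel matrix.

For $d=\Theta(\log N)$, Gu, Song and Zhang [12] gave an almost linear time solver for data of small radius and a quadratic barrier for large radius. Their solver uses a kernel approximation whose rank grows with the precision. Our low-dimensional instances have small radius but superpolynomial $C$.

**Problems Complete for Linear Programming.** Linear programming is P-hard [8], and the fastest general algorithms we know take more than quadratic time even on sparse inputs (see [4]). It reduces to two-commodity flow [15], even in nearly linear time [7], and to three-way transportation problems [5]. Similar results hold for structured linear systems [6, 17]. We take the goal of a nearly linear reduction from this literature, along with the first step of breaking coefficients into additions.

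**Flat Kernels.** As $\gamma\to0$, Gaussian interpolation tends to polynomial interpolation [9]. Suitably regularized Gaussian machines tend to linear [16] or polynomial [18] ones. The linear limit can hold only about $d$ variables. We use the polynomial limit together with the interpolation lattices of Chung and Yao [3]. The new step is to fit an arbitrary sparse program into the linear relations among polynomial values at few points.

## 3 Linear Programming as a Gaussian Kernel SVM

As in [20], we consider the dual SVM without a bias term:

$$\min_{0\le\alpha\le C}\ f(\alpha)=\tfrac12\alpha^TQ\alpha-\sum_{i=1}^N\alpha_i,\qquad Q_{ij}=y_iy_j\,e^{-\gamma\|a_i-a_j\|^2}.\tag{1}$$

Here $a_i\in\mathbb R^d$ and $y_i\in\{+1,-1\}$. Samples may repeat.

**Notation:** $f^*$ is the optimal value and $\|\cdot\|$ is the Euclidean norm. A *measure* $\mu$ is a finitely supported real function on $\mathbb R^d$, and $\delta_a$ is the unit mass at $a$. We write $\langle\mu,P\rangle=\sum_a\mu(a)P(a)$. The *moments* of $\mu$ are these numbers for monomials $P$.

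A dual vector defines the measure $\mu=\sum_iy_i(\alpha_i/C)\delta_{a_i}$. For suitable $\gamma$ and $C$, the quadratic term of (1) forces the moments of $\mu$ up to a chosen degree $k$ to be almost zero, and hardly penalizes the higher ones.

Any $k+2$ collinear points carry a measure whose moments up to degree $k$ vanish, unique up to scale. Each line of samples therefore supplies one variable. If several lines meet and we place no sample at their intersection, their masses must cancel there, which is a linear equation. Labels supply inequalities. Algorithm 1 arranges the lines so that these are the only degrees of freedom.

---

**Algorithm 1** Solving a linear program with one call to an SVM solver

1. Rewrite the program as equations $z_i+z_j=z_l$ and sign constraints (Lemma 1).
2. Represent the equations by lines and their intersections (Lemmas 2 and 3).
3. Place labeled samples on the lines, leaving the chosen intersections empty.
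4. Choose $\gamma$ and $C$ by (4), and find a feasible $\alpha$ with $f(\alpha)\le f^*+1$.
5. Read the variables from $\alpha$ by (5).

---

The input is a system $Ax\ge c$, and the task is to find $x$ with

$$Ax\ge c-2^{-L}\mathbf 1.\tag{2}$$

Optimization over a bounded region reduces to this task by bisection on the objective.

**Assumption 1.**

1. **(Sparsity)** The numbers of rows, columns and nonzeros of $(A,c)$ sum to at most $m$.
2. **(Bit Length)** The entries are integers of absolute value less than $2^L$, and $L\ge\log_2m$.
3. **(Feasibility)** Some $x$ with $\|x\|_\infty\le2^L$ satisfies $Ax\ge c$.

**Theorem 1** (Reduction). *Let Assumption 1 hold, let $b\ge1$ be an integer, and put $s=\lceil(mL)^{1/b}\rceil$. One can construct an instance of (1) such that every feasible $\alpha$ with $f(\alpha)\le f^*+1$ yields a solution of (2). The instance has between $m$ and $\bar N$ samples, all with integer coordinates. The coordinates, $C$ and $1/\gamma$ are integers of at most $\ell$ bits. Either of the following can be arranged:*

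*(a) $d=3b$, $\ \bar N=O(b^2s\,mL)$ and $\ell=O((bs)^4L)$.*

*(b) For constant $b$: all samples lie in $\{0,1\}^d$, with $d=O(s)$, $\ \bar N=O(mL)$ and $\ell=O(L)$.*

*The construction and the recovery of $x$ are deterministic and take $\bar Nd\,\ell^{O(1)}$ bit operations. For $b=1$ both are in NC.*

For example, take $L=\mathrm{polylog}\,m$ and $b$ proportional to $\log m/\log\log m$ in (a). Then $s$, $\ell$ and $\bar N/m$ are all polylogarithmic. Recovery uses only ratios of signed sums of entries of $\alpha$. It evaluates no kernel values, so it adds no hidden quadratic cost.

The same points also work for kernel ridge regression.

**Theorem 2** (Ridge Regression). *Let Assumption 1 hold with $Ax=c$ in place of $Ax\ge c$. With the bounds of Theorem 1, one can construct distinct points with Gaussian kernel matrix $K$, a number $C$ and a vector $y$ with the following property. Any approximation of $(K+C^{-1}\mathrm{Id})^{-1}y$ with relative Euclidean error at most $1/C$ yields an $x$ with $\|Ax-c\|_\infty\le2^{-L}$.*

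## 4 Application to Parallel Kernel SVM

### 4.1 Barriers for all solvers

We say that an algorithm *solves* (1) if it returns a feasible $\alpha$ with $f(\alpha)\le f^*+1$.

**Corollary 3.** *Fix $\delta>0$ and $p\ge1$. All linear programs below satisfy Assumption 1.*

1. *Solving (1) with $d=3$ and binary-encoded input is P-hard under NC reductions. Unless $\mathrm{NC}=\mathrm P$, polynomially many processors cannot do it deterministically in polylogarithmic time.*
2. *Suppose instances with $d\le\delta\log N/\log\log N$ and $\mathrm{polylog}\,N$ bits per number can be solved in time $N^{p+o(1)}$. Then (2) can be solved in time $m^{p+o(1)}$ for $L=\mathrm{polylog}\,m$.*
3. *Suppose $p>1$, and instances with $0/1$ features, $d\le N^\delta$ and $C,1/\gamma\le N^{O(1)}$ can be solved in time $N^{p+o(1)}$. Then (2) can be solved in time $m^{p+o(1)}$ for $L=O(\log m)$.*
4. *Suppose that in each fixed dimension $d$, instances with $\ell$ bits per number can be solved in time $N^{p+o(1)}\ell^{g(d)}$, where $g(d)/d\to0$. Then (2) can be solved in time $O(m^{p+\delta})$ for $L=\mathrm{polylog}\,m$.*

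### 4.2 A partitioned solver below the threshold

Below the dimension in part 2, partitioning succeeds. Algorithm 2 follows the block structure of [14, 20], with two changes. The blocks are separated by gaps, so workers need no coordination while updating them. The partition is also shifted at random in every round. The analysis uses constraint decomposition [19], and the implementation uses the expansions behind the fast Gauss transform [10].

Rescale the samples so that $\gamma=1/2$. For a target error $\varepsilon>0$ and a sufficiently large absolute constant $c_0$, put

$$\Lambda=d+\log_2\!\big(2N(1+C)(1+1/\varepsilon)\big),\quad q=c_0\Lambda,\quad Z=\Big(\frac{\sqrt{32\pi q}}{18q}\Big)^d,\quad \tau=Ze^{-q}.$$

---

**Algorithm 2** Partitioned block coordinate descent

Start from $\alpha=0$ and repeat $\lceil q/Z\rceil$ times:

1. Compute $g$ with $\|g-\nabla f(\alpha)\|_\infty\le\tau$.
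2. Draw $u$ uniformly from $[0,18q)^d$. For $v\in u+18q\mathbb Z^d$, let $S_v=\{i:\|a_i-v\|_\infty\le6q\}$.
3. For all nonempty $S_v$ in parallel, minimize $g^Tx+\frac12x^TQx$ to additive error $\tau$, over $x$ supported on $S_v$ with $0\le\alpha+x\le C$.
4. Add all the resulting steps to $\alpha$.

---

**Theorem 4** (Convergence). *For every instance of (1), Algorithm 2 returns a feasible $\alpha$ with $\mathbb Ef(\alpha)-f^*\le\varepsilon$. It can be implemented with $N\Lambda^{O(d)}$ work and $\Lambda^{O(d)}$ depth, counting real arithmetic, elementary functions, rounding and uniform sampling at unit cost.*

For $\Lambda=\mathrm{polylog}\,N$ and $d=o(\log N/\log\log N)$, the work is $N^{1+o(1)}$ and the depth is $N^{o(1)}$. By Corollary 3, extending this work bound to $d=\delta\log N/\log\log N$ would solve sparse linear programs of polylogarithmic precision in almost linear time. Replacing the exponent $O(d)$ by $o(d)$ would solve them in time $m^{1+\delta}$ for every $\delta>0$. In this sense the large $C$ in Theorem 1(a) is necessary.

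**Conclusions** At polylogarithmic precision, Gaussian kernel SVM is efficiently parallelizable below dimension $\log N/\log\log N$, and from that order on it is as hard as sparse linear programming. These are worst-case results. The hard instances have very small $\gamma$ and large $C$, and say nothing about typical cross-validated parameters. We do not settle P-hardness for $d\le2$, or whether linear programming reduces to (1) with polynomially bounded $C$ and $d=N^{o(1)}$.

# A Appendix

**Definition 1.** An *addition system* consists of variables $z_1,\dots,z_M$, the constant $z_0=0$, a set $I\subseteq\{2,\dots,M\}$, and a set $\mathcal E\subseteq\{0,\dots,M\}^3$ of triples. Each $j\ge1$ occurs in $O(1)$ triples, which include $(j,0,j)$ and $(0,j,j)$. An *$\eta$-solution* satisfies

$$z_1=-1,\qquad z_j\ge0\ \ (j\in I),\qquad |z_{e_1}+z_{e_2}-z_{e_3}|\le\eta\ \ (e\in\mathcal E).$$

**Lemma 1.** *Under Assumption 1 one can construct an addition system with $m\le M=O(mL)$, whose variables include those of $x$, and a number $W=2^{O(L)}$, such that:*

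- *there is a $0$-solution with all $|z_j|\le W$;*
- *every $(1/W)$-solution satisfies (2).*

*For $Ax=c$ the same holds with $I=\emptyset$ and the conclusion $\|Ax-c\|_\infty\le2^{-L}$.*

*Proof.* Row $i$ reads $(Ax)_i+c_iz_1\ge0$. Compute each nonzero term by Horner's rule in base two. This uses at most one negation, expressed by a triple $(j,j',0)$, and at most $2L$ additions. Sum the terms into a new variable $z_j$ and put $j$ in $I$. For an equation, add the triple $(j,0,0)$ instead. At the feasible point of Assumption 1, all values are at most $m2^{2L}$ in absolute value.

Suppose the triples hold to within $\eta$. For each bit, the error in Horner's rule at most doubles and then grows by $3\eta$. Each row sum is therefore off by at most $4m2^L\eta$.

To bound the occurrences, give each use of a variable its own copy, and link the copies in a chain by triples $(j,0,j')$. This multiplies the error by $O(M)$. Finally add dummy variables and the required trivial triples. Since $m,M\le2^{O(L)}$, a suitable $W$ exists. $\square$

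**Definition 2.** Let $D=3b$. Give the positions $1,\dots,D$ pairwise disjoint alphabets, each consisting of $s_1-1$ digits and one *blank*. Here $s_1=O(s)$ is chosen so that $(s_1-1)^b>M$.

A *word* has one symbol in each position. A *line* fixes the symbols in all positions except one, its *hole*. It contains the words that agree with it elsewhere.

Encode a triple $e$ as a word by writing $e_1,e_2,e_3$ with $b$ digits each. For a *side* $i\in\{1,2,3\}$, list the $2b$ positions outside the $i$th group in the cyclic order $ib+1,\dots,ib+2b\pmod D$. For $e\in\mathcal E$ with $e_i\neq0$, define:

- $t_j(e,i)$, for $0\le j\le2b$: the word of $e$ with the first $j$ listed positions made blank;
- $T_j(e,i)$, for $1\le j\le2b$: the line through $t_{j-1}(e,i)$ and $t_j(e,i)$.

These lines are *active*. The words $t_j(e,i)$ with $j<2b$ are *joints*. Put $R_j=T_1((j,0,j),3)$, whose hole is position $1$. For a real function $\phi$ on active lines and a joint $t$, put $\partial\phi(t)=\sum_{T\ni t}\phi(T)$.

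**Lemma 2.**

*(a) Each active line contains at most $\Delta$ joints, for an absolute constant $\Delta\ge2$.*

*(b) For each $0$-solution $z$ there is a $\phi$ with $\partial\phi=0$, $\ \phi(R_j)=z_j$ and $\max|\phi|\le\max_j|z_j|$.*

*(c) Suppose $|\partial\phi|\le\xi$ at every joint. Put $\phi_j=\phi(R_j)$ and $\phi_0=0$. Then $|\phi_{e_1}+\phi_{e_2}-\phi_{e_3}|\le24b\xi$ for all $e\in\mathcal E$.*

*Proof.* A nonempty cyclic interval of length less than $D$ determines its starting point. The blanks and the hole of $T_j(e,i)$ form such an interval. Hence the line determines $i$ and $j$, and also the label $e_i$, whose digits it retains.

We first find the active lines through each joint.

- An active line through the word of $e$ has no blanks, so it has $j=1$. A line is determined by its hole and one of its words. The active lines through this word are therefore exactly the $T_1(e,i)$ with $e_i\ne0$.
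- Let $1\le j<2b$. A word on $T_{j'}(e',i')$ has as its blanks the first $j'-1$ or $j'$ positions listed for side $i'$. If that word is $t_j(e,i)$, then $i'=i$ and $j'\in\{j,j+1\}$. The active lines through $t_j(e,i)$ are therefore exactly $T_j(e,i)$ and $T_{j+1}(e,i)$.

(a) Every joint on $T_j(e,i)$ is thus $t_{j-1}(e',i)$ or $t_j(e',i)$ for a triple $e'$ with $e'_i=e_i$. There are $O(1)$ such triples.

(b) Set $\phi(T_j(e,i))=(-1)^{j-1}\sigma_iz_{e_i}$, where $(\sigma_1,\sigma_2,\sigma_3)=(-1,-1,1)$. This is well defined by the first paragraph. At the word of $e$ the sum is $z_{e_3}-z_{e_1}-z_{e_2}=0$. At every other joint the two terms cancel.

(c) The last line $T_{2b}(e,i)$ depends only on $i$ and $e_i$. Put $v_i(e_i)=-\phi(T_{2b}(e,i))$ and $v_i(0)=0$. Following the joints from $T_1$ to $T_{2b}$ gives

$$|\phi(T_1(e,i))-v_i(e_i)|\le(2b-1)\xi.$$

The joint at the word of $e$ then gives $|v_1(e_1)+v_2(e_2)+v_3(e_3)|\le6b\xi$. Subtracting the same relations for $(e_1,0,e_1)$ and $(0,e_2,e_2)$ gives

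$$|v_3(e_3)-v_3(e_1)-v_3(e_2)|\le18b\xi.$$

The claim follows because $|\phi_j-v_3(j)|\le2b\xi$. $\square$

**Definition 3.** A *realization* of degree $k\ge1$ and height $U$ in $\mathbb Z^d$ assigns to each active line $T$ an integer-valued measure $\nu_T$ and a point $o_T$, its *anchor*. It assigns to each joint $t$ a point $p_t$ that is not an anchor, and a polynomial $P_t$. With $Y$ the union of the supports of the $\nu_T$, we require:

1. All moments of $\nu_T$ of degree at most $k$ vanish, and $\|\nu_T\|_1\le U$.
2. $\nu_{T'}(o_T)\ne0$ exactly when $T'=T$. If the hole of $T$ is position $1$, then $\nu_T(o_T)>0$.
3. For each joint $t$ there is an integer $\omega_t\ne0$ such that $\nu_T(p_t)=\omega_t$ if $t\in T$, and $\nu_T(p_t)=0$ otherwise.
4. $P_t$ has degree at most $k$ and integer coefficients whose absolute values sum to at most $U$. It is nonzero at $p_t$ and vanishes at every other point of $Y$ that is not an anchor.
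5. $k!\le U$, and $\|a\|^{k+2}\le U$ for all $a\in Y$.

**Lemma 3.** *There are realizations with the following parameters:*

*(a) $d=3b$, $\ k=O(bs)$, $\ |Y|=O(b^2sM)$ and $\log U=O(b^2s\log(2bs))$.*

*(b) For constant $b$: $Y\subseteq\{0,1\}^d$, $\ d=O(s)$, $\ k=O(1)$, $\ |Y|=O(M)$ and $\log U=O(L)$.*

*Proof.* There are at most $6b|\mathcal E|=O(bM)$ active lines.

(a) Put $d=D$, $\ n=2ds_1$, $\ k=n-d$ and $U=(n+1)^{nd}$. Identify the symbols with $2,4,\dots,n$, giving earlier positions smaller numbers.

For $t\in\mathbb R^d$, let $\Pi(t)\in\mathbb R^d$ list the elementary symmetric polynomials of $t$. This map is affine in each coordinate separately, and it determines the multiset of entries of $t$. For $t\in\{0,\dots,n\}^d$ put

$$\omega(t)=\prod_{i<j}(t_j-t_i)\ \prod_i(-1)^{t_i}\binom n{t_i}.$$

This integer is nonzero exactly when the entries of $t$ are distinct. Write $T[r]$ for the tuple obtained by putting $r$ in the hole of $T$, and define

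$$\nu_T=\sum_{r=0}^n\omega(T[r])\,\delta_{\Pi(T[r])},\qquad o_T=\Pi(T[0]),\qquad p_t=\Pi(t).$$

*Property 1.* Let $P$ have degree at most $k$. The product of $P(\Pi(T[r]))$ and the Vandermonde factor of $\omega(T[r])$ is a polynomial in $r$ of degree at most $k+d-1=n-1$. Up to a constant, $\langle\nu_T,P\rangle$ is its $n$th finite difference, and so is zero. Also $\|\nu_T\|_1\le n^{d^2}2^{nd}\le U$, since $d\le n/2$ and $n\ge3$.

*Property 2.* The alphabets are disjoint, so the set of fixed symbols determines a line. Since $0$ is not a symbol, $o_T$ lies in the support of $\nu_T$ only. If the hole is position $1$, then $T[0]$ is increasing with even entries, so $\omega(T[0])>0$.

*Property 3.* A joint $t$ has one symbol from each alphabet. Hence $\Pi(T[r])=\Pi(t)$ forces $T[r]=t$. Take $\omega_t=\omega(t)$.

*Property 4.* The affine function $H_j(a)=j^d+\sum_{i=1}^d(-1)^ia_ij^{d-i}$, where $a_i$ here denotes the $i$th coordinate of $a$, satisfies $H_j(\Pi(t))=\prod_i(j-t_i)$. Take the Chung–Yao polynomial

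$$P_t=\prod_{j\in\{1,\dots,n\}\setminus\{t_1,\dots,t_d\}}H_j.$$

It has degree $k$. A point of $Y$ that is not an anchor comes from a $d$-subset of $\{1,\dots,n\}$, and $P_t$ is nonzero there exactly when that subset is $\{t_1,\dots,t_d\}$. The absolute coefficients of each $H_j$ sum to at most $(n+1)^d$, so those of $P_t$ sum to at most $U$.

*Property 5.* This follows from $\|\Pi(t)\|\le(n+1)^d$ and $k+2\le n$.

Each line contributes at most $n+1=O(bs)$ points to $Y$.

(b) We may assume $s_1\ge\Delta$. Use one coordinate for each symbol, so $d=Ds_1$, and write $\mathbf 1_J$ for the indicator vector of a set $J$ of symbols. Put $k=D+\Delta-2\ge D$ and $U=(d+1)^{k+2}$.

Let $J_T$ consist of the $D-1$ fixed symbols of $T$ and exactly $\Delta$ symbols from the alphabet of its hole, including all those used by joints on $T$. Then $|J_T|=k+1$, and different lines give different sets. Let $J_t$ be the set of symbols of a joint $t$. Define

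$$\nu_T=\sum_{J\subseteq J_T}(-1)^{k+1-|J|}\delta_{\mathbf 1_J},\qquad o_T=\mathbf 1_{J_T},\qquad p_t=\mathbf 1_{J_t},$$

$$P_t(a)=\sum_{J\supseteq J_t,\ |J|\le k}(-1)^{|J|-D}\prod_{j\in J}a_j.$$

The measure $\nu_T$ is a finite difference of order $k+1$ with mass $1$ at $o_T$, which gives Properties 1 and 2. Property 3 holds because $J_t\subseteq J_T$ exactly when $t\in T$.

Points of $Y$ other than anchors have at most $k$ ones. By inclusion–exclusion, $P_t$ equals $1$ at $p_t$ and $0$ at the other such points, which gives Property 4. Property 5 follows from $k+1\le d$. Each line contributes $2^{k+1}=O(1)$ points. $\square$

Now fix a realization. Let $X$ be $Y$ with all the points $p_t$ removed. Put $o_j=o_{R_j}$ and $w_j=\nu_{R_j}(o_j)$, so that $1\le w_j\le U$. Choose a power of two $B$ with

$$B\ge24b\,|Y|\,UW,\qquad \log B=O(\log(2b|Y|UW)),\tag{3}$$

and set

$$h=B^{-16},\qquad\gamma=h^2/2,\qquad C=h^{-(2k+1)}.\tag{4}$$

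For a measure $\mu$ on $X$, let $E(\mu)=\sum_{a,a'}\mu(a)\mu(a')e^{-\gamma\|a-a'\|^2}$.

**Lemma 4.**

*(a) There is a measure $\mu^\circ$ on $X$ with $\mu^\circ(o_j)\ge0$ for $j\in I$, and*

$$\|\mu^\circ\|_1\le1,\qquad\mu^\circ(o_1)\le-1/B,\qquad|\langle\mu^\circ,1\rangle|\le B^{-30},\qquad CE(\mu^\circ)\le B^{-14}.$$

*(b) If $CE(\mu)\le B$ and $\|\mu\|_1\le B$, then all moments of $\mu$ of degree at most $k$ have absolute value at most $2B^{-7}$.*

*(c) Suppose these moments have absolute value at most $3B^{-7}$, that $\mu(o_j)\ge0$ for $j\in I$, and that $\mu(o_1)\le-1/(8B^2)$. Then*

$$z_j=-\frac{w_1\,\mu(o_j)}{w_j\,\mu(o_1)}\tag{5}$$

*is a $(1/W)$-solution.*

*Proof.* Put $G(a)=e^{-h^2\|a\|^2/2}$ and $R=\max_{a\in Y}\|a\|$. Then $R\ge1$ and $R^{k+2}\le B$. Expanding $e^{h^2a^Ta'}$ gives

$$E(\mu)=\sum_\beta\frac{h^{2|\beta|}}{\beta!}\,\langle G\mu,a^\beta\rangle^2.\tag{6}$$

The terms with $|\beta|=j$ sum to at most $\|G\mu\|_1^2(hR)^{2j}/j!$.

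(a) Take the $0$-solution from Lemma 1 and its $\phi$ from Lemma 2(b). Put $\nu=B^{-1}\sum_T\phi(T)\nu_T$.

By Property 3, $\nu$ vanishes at every $p_t$, so it is supported on $X$. By Property 2, $\nu(o_j)=w_jz_j/B$. By Property 1 and (3), its moments up to degree $k$ vanish and $\|\nu\|_1\le1/2$. Here we used that the number of active lines is at most $|Y|$, since their anchors are distinct.

Let $\mu^\circ=\nu/G$. Since $1\le1/G\le1+B^{-30}$ on $Y$, all claims but the last follow. By (6),

$$CE(\mu^\circ)\le C\sum_{j>k}\frac{(hR)^{2j}}{j!}\le C(hR)^{2k+2}=hR^{2k+2}\le B^{-14}.$$

(b) For $|\beta|\le k$, equation (6) gives

$$\langle G\mu,a^\beta\rangle^2\le k!\,h^{-2k}E(\mu)=k!\,h\,CE(\mu)\le B^{-14}.$$

Also $|\langle\mu-G\mu,a^\beta\rangle|\le h^2R^{k+2}\|\mu\|_1\le B^{-30}$.

(c) Put $\phi(T)=\mu(o_T)/\nu_T(o_T)$ and $\rho=\mu-\sum_T\phi(T)\nu_T$. By Property 2, $\rho$ vanishes at all anchors. Since $\mu(p_t)=0$, Property 3 gives $\rho(p_t)=-\omega_t\,\partial\phi(t)$. Properties 1 and 4 then give

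$$\langle\mu,P_t\rangle=\langle\rho,P_t\rangle=-\omega_tP_t(p_t)\,\partial\phi(t).$$

The factor $\omega_tP_t(p_t)$ is a nonzero integer. Hence $|\partial\phi(t)|\le3UB^{-7}$ at every joint.

We have $z_j=\phi(R_j)/|\phi(R_1)|$ and $|\phi(R_1)|\ge1/(8B^2U)$. By Lemma 2(c), each triple is violated by at most

$$24b\cdot3UB^{-7}\cdot8B^2U\le24B^{-3}\le1/W.$$

The conditions $z_1=-1$ and $z_j\ge0$ for $j\in I$ hold exactly. $\square$

**Proof of Theorem 1**

*Proof.* Use the corresponding realization from Lemma 3 and the parameters (4). Place samples as follows:

- one negative sample at $o_1$;
- one positive sample at each $o_j$ with $j\in I$;
- two positive samples and one negative sample at each of the remaining $N_0$ points of $X$.

Then $M\le N\le3|Y|\le B/8$. For feasible $\alpha$, put $\lambda=\alpha/C\in[0,1]^N$ and $\mu=\sum_iy_i\lambda_i\delta_{a_i}$. We have

$$\frac{f(\alpha)}C=\frac C2E(\mu)-\langle\mu,1\rangle-2\sum_{i:\,y_i=-1}\lambda_i.\tag{7}$$

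The measure $\mu^\circ$ of Lemma 4(a) comes from a feasible $\lambda$. At a point $a$ with one sample, take $\lambda_i=|\mu^\circ(a)|$. At a point with three samples, give the negative one weight $1$ and each positive one weight $(1+\mu^\circ(a))/2$. Hence

$$f^*/C\le-2N_0-2/B+B^{-14}.\tag{8}$$

Now let $\alpha$ be feasible with $f(\alpha)\le f^*+2$. The extra unit allows us to truncate the solver's output to $O(\log(NC))$ binary places, because $\|\nabla f\|_\infty\le1+NC$ on the box.

Since $f^*\le0$, we have $\frac C2E(\mu)\le N+2/C$. Thus $CE(\mu)\le B$ and $\|\mu\|_1\le B$. By Lemma 4(b), all moments up to degree $k$ are at most $2B^{-7}$ in absolute value. In particular, (7) gives

$$f(\alpha)/C\ge-2B^{-7}-2N_0+2\mu(o_1).$$

Comparing with (8),

$$\mu(o_1)\le-1/B+B^{-7}+B^{-14}+1/C\le-1/(2B).$$

The labels ensure that $\mu(o_j)\ge0$ for $j\in I$. By Lemma 4(c), formula (5) gives a $(1/W)$-solution, and by Lemma 1 its $x$ part satisfies (2).

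The size bounds follow from Lemma 3 and $\log C=16(2k+1)\log B$. The construction lists the active lines and their points, and sorts them to remove duplicates and the points $p_t$. Recovery evaluates (5). Both take $\bar Nd\,\ell^{O(1)}$ bit operations. For $b=1$ they use only enumeration, sorting, iterated sums and products, and division, all of which are in NC. $\square$

**Proof of Theorem 2**

*Proof.* Take $I=\emptyset$ and use each point of $X$ once. Let $y$ equal $-1$ at $o_1$ and $0$ elsewhere. The vector

$$\mu^*=(\mathrm{Id}+CK)^{-1}y=C^{-1}(K+C^{-1}\mathrm{Id})^{-1}y$$

has norm at most $1$ and minimizes

$$F(\mu)=\tfrac C2E(\mu)+\tfrac12\|\mu\|^2+\mu(o_1).$$

Lemma 4(a) gives $F(\mu^\circ/B)\le-1/(4B^2)$. Therefore $\mu^*(o_1)\le-1/(4B^2)$. Since $\frac12\|\mu\|^2+\mu(o_1)\ge-\frac12$, we also have $CE(\mu^*)\le1$. Thus Lemma 4(b) applies to $\mu^*$.

Dividing the given approximation by $C$ yields $\mu$ with $\|\mu-\mu^*\|\le h$. This changes each moment of degree at most $k$ by at most $U\sqrt{|Y|}\,h\le B^{-15}$, and it leaves $\mu(o_1)\le-1/(8B^2)$. Lemmas 4(c) and 1 finish the proof. $\square$

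**Proof of Corollary 3**

*Proof.* For part 1 we use the standard encoding of the P-complete circuit value problem. Fix the inputs, write $g=1-u$ for a NOT gate, and write

$$0\le g\le u,\qquad g\le v,\qquad g\ge u+v-1$$

for an AND gate. The true gate values are feasible. If all constraints hold to within $2^{-L}$, the error at a gate is at most twice the largest error of its inputs, plus $2^{-L}$. For $L$ a sufficiently large multiple of the circuit size, rounding a solution of (2) therefore evaluates the circuit. Apply Theorem 1(a) with $b=1$.

For part 2, apply Theorem 1(a) with $b=\lfloor\delta\log m/(3\log\log m)\rfloor$, for large $m$. Then $s$ and $\ell$ are polylogarithmic, and $m\le N\le m\,\mathrm{polylog}\,m$.

For part 3, apply Theorem 1(b) with $1/b<\min\{\delta,p-1\}$.

For part 4, apply Theorem 1(a) with constant $b$. Then $N\le m^{1+1/b+o(1)}$ and $\ell\le m^{4/b+o(1)}$. The exponent of the total running time tends to $p$ as $b$ grows. $\square$

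**Proof of Theorem 4**

*Proof.* Put $H=(1+NC)^2$. We have $(4q)^{-d/2}\le Z\le1$ and $d\le q$. For large $c_0$, samples at distance at least $6q$ therefore have kernel value at most $e^{-18q^2}\le\tau/(8H)$.

*Progress in one round.* Fix $\alpha$ and write $\psi(x)=\nabla f(\alpha)^Tx+\frac12x^TQx$. Different blocks are at distance at least $6q$. Hence, for any feasible steps $\bar x^v$ supported on the blocks, the next iterate satisfies

$$f(\alpha^+)-f(\alpha)\le\sum_v\psi(\bar x^v)+O(NH\tau).\tag{9}$$

Let $\alpha^*$ be optimal and put $x^*=\alpha^*-\alpha$. Let $\theta_v(a)=e^{-\|a-v\|^2/(32q)}$. We choose $\bar x^v_i=\theta_v(a_i)x_i^*$ for $i\in S_v$. These steps are feasible because $0\le\theta_v\le1$.

Averaging over the shift turns sums over $v$ into Gaussian integrals:

$$\mathbb E\sum_v\theta_v(a)=Z,\qquad \mathbb E\sum_v\theta_v(a)\theta_v(a')=2^{-d/2}Z\,e^{-\|a-a'\|^2/(64q)},$$

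$$\mathbb E\sum_{v:\,\|a-v\|_\infty>6q}\theta_v(a)\le2d\,Ze^{-q}=2d\tau.$$

Let $Q'_{ij}=Q_{ij}e^{-\|a_i-a_j\|^2/(64q)}$. Since $\|x^*\|_1\le NC$, it follows that

$$\mathbb E\sum_v\psi(\bar x^v)\le Z\Big(\nabla f(\alpha)^Tx^*+\tfrac12\,2^{-d/2}\,x^{*T}Q'x^*\Big)+O(dH\tau).\tag{10}$$

To compare $Q'$ with $Q$, put $\eta=1/(32q)$ and $V(\xi)=\big|\sum_jy_jx_j^*e^{\mathrm i\xi^Ta_j}\big|^2\le H$. Then $x^{*T}Qx^*$ is the mean of $V$ under $\mathcal N(0,\mathrm{Id})$, and $x^{*T}Q'x^*$ is its mean under $\mathcal N(0,(1+\eta)\mathrm{Id})$.

On the set $\|\xi\|^2\le16q$, the second density is at most $e^{1/4}<\sqrt2$ times the first. Under the second law, the complement has probability at most

$$\Pr(\chi_d^2>8q)\le2^{d/2}e^{-2q}\le e^{-q}.$$

Therefore $x^{*T}Q'x^*\le\sqrt2\,x^{*T}Qx^*+He^{-q}$. Combining this with (9), (10) and $\psi(x^*)=f^*-f(\alpha)$ gives

$$\mathbb Ef(\alpha^+)-f^*\le(1-Z)(f(\alpha)-f^*)+O((N+d)H\tau).$$

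The initial gap is at most $NC$. After $\lceil q/Z\rceil=\Lambda^{O(d)}$ rounds, the expected gap is $O((N+d)He^{-q})\le\varepsilon$.

*Cost of the gradient.* Consider a cube of side at most $18q$, with coordinates measured from its center. Use the features $e^{-\|a\|^2/2}a^\beta/\sqrt{\beta!}$ for $|\beta|\le J$. The feature vectors have norm at most $1$, and their inner products differ from the kernel by at most $2^{-J}e^{O(dq^2)}$. Some $J=\Lambda^{O(1)}$ makes this at most $\tau/(8H)$, using $r\le(J+1)^d=\Lambda^{O(d)}$ features.

Sort the samples into a grid of cubes of side $6q$. For each occupied cube, sum the feature vectors of the samples in it and its neighbors, with weights $y_i\alpha_i$. More distant samples are negligible. One inner product per sample then gives $g$. This takes $N\Lambda^{O(d)}$ work and $\Lambda^{O(d)}$ depth.

*Cost of a block.* Let $\Phi_i$ be the feature vector of sample $i$ multiplied by $y_i$, and let $\Phi$ have these columns. Put $\lambda=\tau/(8H)$. Replacing $x^TQx$ by $\|\Phi x\|^2+\lambda\|x\|^2$ changes the block objective by at most $\tau/8$. The dual of the modified problem is to maximize, over $w\in\mathbb R^r$,

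$$-\tfrac12\|w\|^2+\sum_{i\in S_v}\ \min_{-\alpha_i\le x_i\le C-\alpha_i}\Big((g_i+\Phi_i^Tw)x_i+\tfrac\lambda2x_i^2\Big).$$

This function is $1$-strongly concave, and its maximizer $w^*$ has norm at most $NC$. Its value and gradient take $O(r|S_v|)$ work and logarithmic depth to evaluate. The inner minimizers $x_i(w)$ are $(1/\lambda)$-Lipschitz, and $x(w^*)$ solves the modified problem.

It therefore suffices to maximize the dual to accuracy $2^{-\Lambda^{O(1)}}$. The ellipsoid method [11] does this with $(r\Lambda)^{O(1)}$ evaluations and further operations. The blocks are disjoint and are processed in parallel. Multiplying by the number of rounds gives the stated work and depth. $\square$
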